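# CONSTANT-FACTOR OPTIMAL QUICKEST SEARCH FOR MARKOV-CORRELATED MINORITY ANOMALIES WITH A COMMON UNKNOWN DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Infinitely many data sequences are inspected in order, without revisits, to find an abnormal one. Their states follow a known two-state Markov chain whose initial, onset, and stationary probabilities of abnormality are at most 1/2. Normal sequences have a known distribution. Abnormal ones share an unknown distribution drawn from an arbitrary known prior. This paper determines the optimal Bayes risk up to universal constant factors, with no asymptotics. The risk is a sum of travel, screening, and confirmation costs, the last two being given by fixed-sample tests on a single sequence. A posterior threshold rule attains this risk up to a universal, though large, factor, using $O(M)$ operations per sample when there are $M$ candidate distributions. The rule abandons a sequence at half the threshold proposed in earlier work. With the earlier threshold, the loss is unbounded even for $M=2$.

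*Index Terms*— Quickest search, correlated sequences, model uncertainty, non-asymptotic Bayes risk.

## 1. INTRODUCTION

Spectrum sensing, fault monitoring, and quality control all require locating one unusual data stream among many ordinary ones. Every measurement has a cost, so most streams must be dismissed on little evidence, while the one finally reported must be checked with care. The task becomes harder when unusual streams occur in clusters and their distribution is not known in advance.

For independent sequences with known distributions, the optimal search is a CUSUM procedure [1]. It leaves a sequence as soon as a fresh one looks more promising. Its sample complexity is bounded in [2] and, for coins, in [3]. Markov dependence among the sequences is treated in [4].

Heydari, Tajer, and Poor [5] combine Markov dependence with an abnormal distribution that is one of $M$ candidates. The resulting dynamic program has a state dimension that grows with $M$. They therefore propose a simple rule, which again switches whenever the next sequence looks more promising, and state that it is first-order optimal as the error probability vanishes with the model fixed. The limiting delay involves neither the dependency kernel nor the prior. It leaves open what correlation and uncertainty cost, and whether any tractable rule stays close to optimal when anomalies are rare, signals are weak, or $M$ is large.

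This paper answers both questions up to universal constants, for a known kernel under which abnormal sequences are a minority in the sense of (2) below. The prior on their common distribution is arbitrary and may be nonparametric. No separation or moment condition is imposed. Theorem 1 gives a formula for the optimal risk and a threshold rule that attains it. Consequently, correlation has an additive cost, while uncertainty among $M$ models has a multiplicative cost of order $\log M$ in the worst case. Theorem 2 shows that the new rule retains the first-order delay of [5], and that the switching rule of [5] has no constant-factor guarantee.

Other studies address unknown distributions under different criteria. Sequential thresholding [2] has the optimal dependence on rarity for fixed distributions. The procedures in [6] find a biased coin with unknown parameters within logarithmic factors of the optimum. The studies in [7] and [8] are asymptotic and concern finitely many processes. I am not aware of an earlier search guarantee that is uniform over priors.

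Three ingredients used here have precedents. A lowered switching threshold is used in [2] to simplify the analysis for known distributions. Stopping when the posterior loss falls below the cost already paid is a rent-or-buy rule, studied for supermartingales in [9]. The proof of Lemma 1 adapts the time reversal behind ladder-epoch duality [10] and Kac's recurrence theorem [11].

## 2. PROBLEM FORMULATION

### 2.1. Data Model

Consider ordered sequences $\mathcal X^1,\mathcal X^2,\dots$, and let $Z_i=1$ if $\mathcal X^i$ is abnormal and $Z_i=0$ otherwise. The labels form a Markov chain with

$$\mathbb P(Z_1=1)=\epsilon,\qquad \mathbb P(Z_{i+1}=1\mid Z_i=j)=\epsilon_j . \tag{1}$$

A single parameter $\theta$ is drawn from a prior $\mu$, independently of the labels. Given $\theta$ and the labels, all samples are independent. They have distribution $F_0$ in normal sequences and $F_\theta$ in abnormal ones. We require only that these have jointly measurable densities $f_0$ and $f_\theta$ with respect to a common $\sigma$-finite measure.

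Let $\rho\triangleq\epsilon_1-\epsilon_0$ be the correlation parameter and $p\triangleq\epsilon_0/(1-\rho)$ the stationary probability of abnormality. Throughout, we assume

$$\epsilon_0>0,\qquad \max\{\epsilon,\epsilon_0,p\}\le 1/2 . \tag{2}$$

This permits negative correlation and arbitrarily long abnormal clusters. Note that $\epsilon_0\le 2p$.

### 2.2. Sampling Model

At time $t\ge1$ a strategy $\Phi$ takes a sample $Y_t$ from sequence $s_t$, with $s_1=1$. It then takes one of three actions:

- *Detection:* stop and declare $s_t$ abnormal.
- *Observation* (a *stay*): set $s_{t+1}=s_t$.
- *Exploration* (a *move*): set $s_{t+1}=s_t+1$.

Decisions may depend on all past samples, on an independent random seed, and on the kernel, the prior, and the densities. The stopping time is denoted by $\tau$.

### 2.3. Problem Formulation

For a sampling cost $c\in(0,1]$, define

$$\mathsf P_{\mathsf e}\triangleq\mathbb P(Z_{s_\tau}=0),\qquad R(\Phi)\triangleq\mathsf P_{\mathsf e}+c\,\mathbb E\tau,\qquad R^*\triangleq\inf_\Phi R(\Phi). \tag{3}$$

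We set $N\triangleq\lfloor 1/c\rfloor$. A constant is *universal* if it depends on no part of the model, including $c$. The symbol $\asymp$ denotes equality up to universal factors.

## 3. QUICKEST SEARCH ALGORITHM

The proposed strategy $\Phi^\circ$ *examines* some sequences and *skips* others. Skipping means taking the one compulsory sample and ignoring it. Let $\mathcal G_t$ be generated by the samples up to time $t$ that are not ignored, and define

$$\pi_t\triangleq\mathbb P(Z_{s_t}=1\mid\mathcal G_t),\qquad \ell\triangleq\min\{k\ge1:\rho^k\le1/2\}.$$

The strategy has three rules.

1. *Start.* Skip to the first sequence whose prior probability of being abnormal is at most $2p$, and examine it.
2. *Stop* at $\tau\triangleq\min\{t\ge 1:\,1-\pi_t\le ct\}$. This rule has priority at all times.
3. *Switch.* During an examination, stay while $\pi_t\ge p/2$. Once $\pi_t<p/2$, skip $\ell-1$ sequences and examine the next one.

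Nothing is skipped if $\epsilon\le2p$ and $\rho\le1/2$.

For a prior on $\theta_1,\dots,\theta_M$, let $u_k$ and $v_k$ be the posterior probabilities of $\{\theta=\theta_k,Z_{s_t}=1\}$ and $\{\theta=\theta_k,Z_{s_t}=0\}$, so that $\pi_t=\sum_ku_k$. A retained sample $y$ multiplies $u_k$ by $f_{\theta_k}(y)$ and $v_k$ by $f_0(y)$, followed by normalization. A move applies the kernel (1) to each pair $(u_k,v_k)$. Each step thus takes $O(M)$ operations.

To express the risk, consider testing $F_0^{\otimes n}$ against $\int F_\theta^{\otimes n}\mu(d\theta)$ using $n$ samples of one sequence. Let $\beta_n(\alpha)$ be the smallest miss probability among randomized tests whose false alarm probability, or *level*, is at most $\alpha$. It is attained by a Neyman–Pearson test and is nonincreasing in $n$ and $\alpha$. Define $\Psi\triangleq\Psi_1+\Psi_2+\Psi_3$, where

$$\Psi_1\triangleq\min\Big\{\frac1{\epsilon_0},\frac1c\Big\},\qquad
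\Psi_2\triangleq\sum_{t=1}^N\beta_{\lceil pt\rceil}\Big(\frac1{16}\Big),\qquad
\Psi_3\triangleq\sum_{t=1}^N\beta_t\Big(\frac{ct}{32}\Big). \tag{4}$$

Two lemmas connect these fixed-sample quantities to sequential search. The first bounds the time needed to abandon a normal sequence.

**Lemma 1** *Let $X_1,X_2,\dots$ be i.i.d. with distribution $F_0$, let $\lambda$ be a finite measure on the parameter space, and set*

$$U_k\triangleq\int\prod_{i=1}^k\frac{f_\theta(X_i)}{f_0(X_i)}\,\lambda(d\theta),\qquad T\triangleq\inf\{k\ge1:U_k<1\}.$$

*If $q\triangleq1-\mathbb E\min\{1,U_n\}>0$ for some $n\ge1$, then $\mathbb ET\le n/q$.*

The bound holds however slowly the hardest components of $\lambda$ separate from $F_0$. The second lemma turns any search strategy into tests on one sequence.

**Lemma 2** *Assume (2) and $\epsilon=0$. For every strategy $\Phi$ of finite risk there are numbers $\delta_1,\dots,\delta_N$ such that*

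$$\beta_t(ct/32)\le\delta_t,\qquad \beta_{\lceil64pt\rceil}(1/16)\le\delta_t,\qquad \sum_{t=1}^N\delta_t\le\frac{33R(\Phi)}c-1 .$$

These lemmas lead to the main result. The proofs are in Section 4.

**Theorem 1** *For every $F_0$, every prior $\mu$, every kernel satisfying (2), and every $c\in(0,1]$,*

$$\frac{c\,\Psi}{4300}\ \le\ R^*\ \le\ R(\Phi^\circ)\ \le\ 38000\,c\,\Psi . \tag{5}$$

*In particular, $R(\Phi^\circ)\le KR^*$ for a universal constant $K$.*

The constants have not been optimized and are too large to serve as numerical guarantees. The content of the theorem is their independence of the model.

The term $\Psi_1$ is the cost of *travel* to an abnormal cluster. The term $\Psi_2$, roughly $p^{-1}\sum_{n\le p/c}\beta_n(1/16)$, is the cost of *screening* about $1/p$ sequences at a constant level. The term $\Psi_3$ is the cost of one *confirmation*. Since only $\Psi_1$ depends on the correlation once $p$ is fixed, the effects of correlation and uncertainty can be separated.

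**Corollary 1** *Assume (2).*

*(i) Let $R^*_{\rm ind}$ be the optimal risk when the labels are independent with the same $p$. Then $R^*\asymp R^*_{\rm ind}+\min\{1,c/\epsilon_0\}$.*

*(ii) Let $\mu$ put masses $\mu_1,\dots,\mu_M$ on $M\ge2$ points, and let $R_k^*$ be the optimal risk when $\theta=\theta_k$ is known. For a universal $K'$,*

$$\sum_k\mu_kR_k^*\ \le\ R^*\ \le\ K'\log M\sum_k\mu_kR_k^* .$$

*For every $M$, some model attains the upper bound up to a universal factor.*

We next compare $\Phi^\circ$ with the rule of [5], which retains every sample and moves exactly when $\pi_t<p$.

**Theorem 2** *(i) Fix a kernel satisfying (2) and a finite prior with $\mu_k>0$ and $0<D(f_{\theta_k}\|f_0)<\infty$ for all $k$. As $c\to0$, the strategy $\Phi^\circ$ has $\mathsf P_{\mathsf e}\to0$ and*

$$\mathbb E[\tau\mid\theta=\theta_k]\le(1+o(1))\frac{|\log\mathsf P_{\mathsf e}|}{D(f_{\theta_k}\|f_0)} .$$

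*(ii) For every $\delta\in(0,1/4]$ there are a cost $c$ and a model satisfying (2), with independent labels, $M=2$, and a three-letter alphabet, for which $R(\Phi^\circ)=O(\delta)$, whereas the switching rule of [5] has risk at least $1/128$ under every stopping rule.*

Part (ii) is consistent with [5], where the model is held fixed. Its mechanism is that opposite alternatives can cancel in the first sample. A sequence may have to look slightly worse than a fresh one before it can look better.

*Remark.* Theorem 1 implies that pooling evidence across sequences cannot beat the single-sequence formula (4) by more than a constant. This depends on the abnormal distribution being common.

To see this, let $F_0$ be uniform on $\mathbb F_2^{2d}$ and let $\theta$ be a uniformly random $d$-dimensional subspace. Let abnormal sequences be uniform on $\theta$ at odd positions and on $\theta^\perp$ at even ones, with independent labels and $p=1/2$. Given linear independence, $n$ samples of one sequence have the same law under either label. Hence $\beta_n(\alpha)\ge1-\alpha-2^{n-d}$, and $c\Psi\asymp1$ for large $d$.

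However, $k$ pairs of samples from neighboring sequences are all orthogonal if both sequences are abnormal. Otherwise this has probability at most $(3/4)^k$. Testing successive pairs of sequences therefore gives risk $O(c\log(2/c))$ for every $d$.

## 4. PROOFS

We repeatedly use Ville's inequality: a nonnegative supermartingale $V$ satisfies $\mathbb P(\sup_tV_t\ge a)\le\mathbb EV_0/a$.

### 4.1. Proof of Lemma 1

The process $U_k$ is a nonnegative supermartingale. Applying Ville's inequality conditionally at time $n$ gives

$$\mathbb P(U_k<1\text{ for all }k\ge n)\ge q .$$

Extend the samples to a two-sided i.i.d. sequence. Write $U(a,b]$ for the statistic computed from $X_{a+1},\dots,X_b$, which does not depend on their order. For $j\ge0$, let $E_j$ be the intersection of

$$\{U(-jn-k,-jn]<1\text{ for all }k\ge n\}\quad\text{and}\quad\{U(-jn,-jn+k]\ge1\text{ for }1\le k\le jn\}.$$

These two events are independent. The first has probability at least $q$ by time reversal, and the second has probability $\mathbb P(T>jn)$.

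For $i<j$, the event $E_i$ forces $U(-jn,-in]<1$, while $E_j$ forces $U(-jn,-in]\ge1$. The $E_j$ are therefore disjoint, and

$$\mathbb ET\le n\sum_{j\ge0}\mathbb P(T>jn)\le n/q .\qquad\blacksquare$$

### 4.2. Proof of Lemma 2

*Blocks.* We first group the sequences into consecutive blocks with constant labels $W_1=0,W_2,W_3,\dots$. If $\rho\ge0$, let each sequence after the first begin a new block independently with probability $1-\rho$, and give each new block an independent Bernoulli$(p)$ label. This reproduces (1), because $\rho j+(1-\rho)p=\epsilon_j$. If $\rho<0$, use blocks of length one. In both cases the partition is independent of the block labels, and (2) gives

$$\mathbb P(W_j=1\mid W_1,\dots,W_{j-1})\le1/2 . \tag{6}$$

Let $\mathcal H_j$ be generated by the partition, the seed, and the labels and samples of the first $j-1$ blocks. Let $a_j$ be the probability, given $\mathcal H_j$, that $\Phi$ would stop in block $j$ if that block's samples were i.i.d. $F_0$. It is zero if the block is not reached. It can be computed from the partition, the seed, and the observed samples, without knowing $\theta$.

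Set $S\triangleq\sum_jW_ja_j$. The bound (6) also holds conditionally on $\mathcal H_j$, so

$$\mathbb ES\le\sum_j\mathbb E[(1-W_j)a_j]=\mathsf P_{\mathsf e}.$$

Define $\delta_t\triangleq\mathsf P_{\mathsf e}+\mathbb P(\tau>t)+\mathbb P(S>ct/32)$. Then

$$\sum_{t=1}^N\delta_t\le\frac{\mathsf P_{\mathsf e}}c+(\mathbb E\tau-1)+\frac{32\,\mathsf P_{\mathsf e}}c\le\frac{33R(\Phi)}c-1 .$$

*The confirmation test.* Suppose that one stream of data is given. Simulate the partition, the labels, and the seed, and run $\Phi$ for at most $t$ steps. When it samples a normal sequence, supply a simulated draw from $F_0$. When it samples an abnormal one, supply the next entry of the stream. With $\alpha=ct/32$, reject $F_0$ if $\Phi$ stops by time $t$ in an abnormal block $j$ and $\sum_{i\le j}W_ia_i\le\alpha$.

If the stream follows the mixture, the simulation has the law of the actual search. The miss probability is then at most $\delta_t$.

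If the stream follows $F_0$, the probability of stopping in block $j$, given $\mathcal H_j$ and $W_j$, is $a_j$ for either label. The level is therefore at most

$$\mathbb E\sum_jW_ja_j\,\mathbf 1\Big\{\sum_{i\le j}W_ia_i\le\alpha\Big\}\le\alpha .$$

The test uses at most $t$ entries of the stream, so $\beta_t(ct/32)\le\delta_t$.

*The screening test.* Run the same test, but also reject as soon as it requests more than $\lceil64pt\rceil$ entries. This cannot increase the miss probability.

Under $F_0$, the path of $\Phi$ is independent of the labels, and $\mathbb P(Z_i=1)=p(1-\rho^{i-1})\le2p$ for all $i$. The expected number of requests is thus at most $2pt$. By Markov's inequality, the new level is at most $1/32+ct/32\le1/16$. $\blacksquare$

### 4.3. Proof of Theorem 1: Lower Bound

Since $\mathbb P(Z_1=0)\ge1/2$, conditioning on $Z_1=0$ at most doubles the risk of any strategy. It therefore suffices to prove $\Psi\le2150L$ when $\epsilon=0$, where $L\triangleq R(\Phi)/c<\infty$.

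If the first $t$ sequences are normal, the strategy either errs or has $\tau>t$. Hence $(1-\epsilon_0)^t\le\mathsf P_{\mathsf e}+\mathbb P(\tau>t)$, and

$$\frac{\Psi_1}2\le\frac{1-e^{-\epsilon_0/c}}{\epsilon_0}\le\sum_{t=0}^N(1-\epsilon_0)^t\le L .$$

Lemma 2 gives $\Psi_3\le33L$. For $t\ge64$, monotonicity gives $\beta_{\lceil pt\rceil}(1/16)\le\delta_{\lfloor t/64\rfloor}$, so

$$\Psi_2\le63+64\sum_t\delta_t\le2112L .$$

Adding the three bounds yields $\Psi\le2147L$. $\blacksquare$

### 4.4. Proof of Theorem 1: Upper Bound

The stopping rule ensures $\tau\le N+1$ and $\mathsf P_{\mathsf e}=\mathbb E[1-\pi_\tau]\le c\,\mathbb E\tau$. Thus

$$R(\Phi^\circ)\le2c\,\mathbb E\tau . \tag{7}$$

Write $\tau=1+\tau_{\rm mv}+\tau_{\rm lo}+\tau_{\rm hi}$. The last three terms count moves, *low* stays with $\pi_t\le1/2$, and *high* stays with $\pi_t>1/2$.

**Step 1: moves.** At a stay, $\pi_t$ has zero conditional drift. At a move,

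$$\mathbb E[\pi_{t+1}-\pi_t\mid\mathcal G_t]=(1-\rho)(p-\pi_t).$$

Each move of the initial skipping lowers the prior probability by more than $(1-\rho)p=\epsilon_0$. There are at most $1/(2\epsilon_0)$ such moves.

Just before the $k$th move after an abandonment, where $k\le\ell$, we have $p-\pi_t>\rho^{k-1}p/2>p/4$. The drift is then at least $\epsilon_0/4$. Since $0\le\pi_t\le1$, optional stopping bounds the conditional expected number of further moves by $4/\epsilon_0$, from any stopping time after the initial skipping. As also $\tau_{\rm mv}\le N$,

$$\mathbb E\tau_{\rm mv}\le5\Psi_1 . \tag{8}$$

Successive examinations are separated by $\ell$ moves, and $\ell\epsilon_0=\ell(1-\rho)p\ge(1-\rho^\ell)p\ge p/2$. Hence, given the past at the start of any examination,

$$\mathbb E[\text{number of examinations from this one on}]\le1+8/p\le9/p . \tag{9}$$

**Step 2: the start of an examination.** Suppose that an examination takes its first sample at time $r+1$. Let $\nu_r$ be the law of $\theta$ given $\mathcal G_r$. Define

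$$\omega(d\theta)\triangleq\mathbb P(\theta\in d\theta,\ Z_{s_{r+1}}=1\mid\mathcal G_r),$$

and let $\bar\pi$ be its total mass. Put $h\triangleq p/(2-p)$, the odds corresponding to $p/2$, and $\lambda\triangleq\omega/((1-\bar\pi)h)$. After $k$ samples the posterior odds equal $hU_k$, with $U_k$ as in Lemma 1. The examination therefore lasts at most $T$ samples.

We claim that, for every measurable $g$ with values in $[0,1]$,

$$\int g\,d\lambda\le\frac34+8\int g\,d\nu_r . \tag{10}$$

At the first examination, $\omega=\bar\pi\mu$ with $\bar\pi\le\min\{2p,1/2\}$. At later ones with $\rho<0$, we have $\omega\le\epsilon_0\nu_r$ with $\epsilon_0\le\min\{2p,1/2\}$. Since $h\ge p/2$, both cases give $\lambda\le8\nu_r$.

In the remaining case, $\rho\ge0$, the $\ell$-step transition probabilities give

$$\omega=p(1-\rho^\ell)\nu_r+\rho^\ell\omega' .$$

Here $\omega'$ is the corresponding measure for the abandoned sequence, and its mass is below $p/2$. Thus $\bar\pi\le p$. The first term contributes at most $8\nu_r$ to $\lambda$. The second contributes mass at most

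$$\frac{p/4}{(1-p)h}=\frac{2-p}{4(1-p)}\le\frac34 .$$

This proves (10).

**Step 3: low stays.** For $1\le m\le N$, let $\varphi_m$ be an optimal test of level $1/16$ on $\lceil pm\rceil$ samples. Let $g_m(\theta)$ be its miss probability under $F_\theta$. Then $G_t^m\triangleq\mathbb E[g_m(\theta)\mid\mathcal G_t]$ is a nonnegative martingale with mean $b_m\triangleq\beta_{\lceil pm\rceil}(1/16)$.

Define the *rank* of the examination in Step 2 as the least $m\le N$ with $G_r^m\le1/128$, or as $N+1$ if there is none. Suppose that the rank is $m\le N$, and put $n=\lceil pm\rceil$. Let $\mathbb E_0$ denote expectation given $\mathcal G_r$ and given that the examined sequence is normal. By (10),

$$\mathbb E_0\min\{1,U_n\}\le\mathbb E_0[\varphi_m+(1-\varphi_m)U_n]\le\frac1{16}+\int g_m\,d\lambda\le\frac78 .$$

Lemma 1 now gives

$$\mathbb E_0T\le8\lceil pm\rceil\le8pm+8 . \tag{11}$$

For $1\le m\le N$, an examination of rank above $m$ requires $G^m$ to exceed $1/128$. By Ville's inequality, this ever happens with probability at most $128b_m$. Applying (9) at the first such examination shows that their expected number is at most $128b_m\cdot9/p$. The expected sum of all ranks not exceeding $N$ is therefore at most

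$$\frac9p\Big(1+128\sum_{m=1}^Nb_m\Big)=\frac9p(1+128\Psi_2).$$

By (8), the expected number of examinations is at most $1+5\Psi_1\le6\Psi_1$. Examinations of rank $N+1$ occur with probability at most $128b_N$. Together they contain at most $N$ stays, and $Nb_N\le\Psi_2$.

Combining these facts with (11), the expected number of stays at normal sequences is at most

$$72(1+128\Psi_2)+48\Psi_1+128\Psi_2 .$$

At a low stay, the current sequence is normal with conditional probability at least $1/2$. Hence

$$\mathbb E\tau_{\rm lo}\le144+96\Psi_1+18688\Psi_2 . \tag{12}$$

**Step 4: high stays.** Consider any test on $m$ samples with level at most $cm/32$ and miss function $g$. We claim that, at a high stay $t$,

$$\mathbb E[g(\theta)\mid\mathcal G_t]\le\frac18\quad\Longrightarrow\quad\mathbb P(\tau\le t+m\mid\mathcal G_t)\ge\frac16 . \tag{13}$$

Let $Q$ be the law of the next $m$ entries of the current sequence, given $\mathcal G_t$ and $Z_{s_t}=1$. Let $\Lambda_k\in[0,\infty]$ be the likelihood ratio of $Q$ to $F_0^{\otimes k}$ on the first $k$ entries. Since $\pi_t>1/2$, the test misses with probability at most $1/4$ under $Q$.

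Change measure at the first crossing of $1/3$, and separately on the rejection region of the test. This gives

$$Q\Big(\min_{k\le m}\Lambda_k<\frac13\Big)\le\frac13,\qquad Q\Big(\Lambda_m<\frac1{cm}\Big)\le\frac14+\frac1{32}.$$

With $Q$-probability above $1/3$, neither event occurs. In that case the posterior odds, which start above one, remain at least $1/3$. The posterior stays at or above $1/4\ge p/2$, so the sequence is not abandoned. Unless the strategy has already stopped,

$$1-\pi_{t+m}\le1/\Lambda_m\le cm ,$$

and it stops at time $t+m$. Multiplying by $\pi_t>1/2$ proves (13).

For each power of two $m\le N$, take an optimal test on $m$ samples of level $cm/32$. Its mean miss probability is $b_m'\triangleq\beta_m(cm/32)$. Assign to each high stay the least such $m$ for which the premise of (13) holds. If there is none, assign the least power of two above $N$, for which the conclusion of (13) is automatic.

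Cover the stays assigned a given $m$ greedily by windows of length $m$, each starting at such a stay. By (13), each window is the last with conditional probability at least $1/6$. Given that one such stay occurs, their expected number is therefore at most $6m$. For $m\ge2$, Ville's inequality shows that one occurs with probability at most $8b'_{m/2}$.

Monotonicity gives $mb_m'\le2\sum_{m/2<t\le m}b_t'$, so

$$\mathbb E\tau_{\rm hi}\le6+96\sum_{m=2^j\le N}mb_m'\le6+192\Psi_3 . \tag{14}$$

Since $\Psi_1\ge1$, the bounds (8), (12), and (14) yield $\mathbb E\tau\le19000\Psi$. Inequality (7) completes the proof. $\blacksquare$

### 4.5. Proof of Corollary 1

(i) The independent model has the same $\Psi_2$ and $\Psi_3$. Its travel term is $\min\{1/p,1/c\}\le2\Psi_1$. Apply Theorem 1 to both models.

(ii) The first inequality holds because revealing $\theta$ cannot increase the optimal risk. For the second, let a superscript $k$ refer to known $\theta_k$. Taking the union of $M$ tests gives

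$$\beta_n(\alpha)\le\sum_k\mu_k\beta_n^k(\alpha/M).$$

Suppose that a test for $\theta_k$ has level $\alpha\le1/16$ and miss probability at most $1/8$. Repeat it $r\ge4+\log_2M$ times, and reject if at least half of the repetitions reject. The new level is at most $(4\alpha)^{r/2}\le2^{4-r}\alpha\le\alpha/M$. The new miss probability is at most $2^{-r/2}$.

Let $m$ index the first term of $\Psi_2^k$ that is at most $1/8$, with $m=N+1$ if there is none. Then $m\le1+8\Psi_2^k$. Repetition gives

$$\beta^k_{\lceil pt\rceil}\Big(\frac1{16M}\Big)\le2^{-r/2}\qquad\text{for }r(m+1/p)\le t\le N .$$

The sum of these terms over all $t\le N$ is therefore $O(\log M)\min\{m+1/p,N\}$, which is $O(\log M)(\Psi_1+\Psi_2^k)$. The same argument, with $t\ge rm$, bounds the confirmation sum by $O(\log M)(1+\Psi_3^k)$. Hence $\Psi\le O(\log M)\sum_k\mu_k\Psi^k$, and Theorem 1 applies.

For sharpness, let $F_0$ be uniform on $\{0,1\}^M$ and $F_{\theta_k}$ uniform on $\{x:x_k=1\}$. Take a uniform prior, independent labels with $p=1/M$, and $c=1/M^2$. We have $\beta_n^k(\alpha)=0$ once $2^{-n}\le\alpha$, so $\Psi^k=O(M)$.

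The $n$-sample mixture has $\chi^2$-divergence $(2^n-1)/M$ from the null. For $n\le\log_2M$ its total variation distance from the null is thus at most $1/2$, and $\beta_n(1/16)\ge7/16$. Therefore $\Psi_2\ge\frac7{16}M\lfloor\log_2M\rfloor$. $\blacksquare$

### 4.6. Proof of Theorem 2

(i) For a fixed finite model, Chernoff's bound and a union bound give tests whose two error probabilities decay exponentially in the sample size, uniformly in $k$. Thus $\Psi_1+\Psi_2=O(1)$ as $c\to0$. By (8) and (12), $\mathbb E[\tau_{\rm mv}+\tau_{\rm lo}]=O(1)$.

These tests also satisfy the premise of (13) at every high stay, for some $m=O(\log(1/c))$. Hence $\tau_{\rm hi}/m$ is stochastically dominated by a geometric variable of mean 6. It follows that $\tau_{\rm hi}/\log(1/c)$ is uniformly integrable as $c\to0$, also given $\theta=\theta_k$.

The sampling decisions do not depend on $c$, so all values of $c$ can be coupled through the procedure that never stops. By Step 1 of Section 4.4, it makes finitely many moves almost surely. Its last sequence is abnormal, since on a normal one every likelihood ratio tends to zero.

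The true state has positive posterior probability almost surely. Given $\theta=\theta_k$, the strong law of large numbers therefore gives

$$\liminf_{t\to\infty}\frac1t\log\frac{\pi_t}{1-\pi_t}\ge D(f_{\theta_k}\|f_0).$$

Thus $\limsup_{c\to0}\tau/\log(1/c)\le1/D(f_{\theta_k}\|f_0)$ almost surely. The preceding bounds transfer this inequality to the conditional expectation. Finally, $\mathsf P_{\mathsf e}\le c\,\mathbb E\tau=O(c\log(1/c))$, so $\log(1/c)\le(1+o(1))|\log\mathsf P_{\mathsf e}|$.

(ii) Set $\epsilon=\epsilon_0=\epsilon_1=p=\delta^3$ and $c=\delta^4$. Let both $F_0$ and $\mu$ be uniform on $\{-1,1\}$. Under $F_\theta$, a sample equals $\theta$ with probability $1-\delta$ and equals $0$ otherwise.

Consider the test that rejects if a zero appears or all $n$ samples agree. It has level $2^{1-n}$ and never misses. Hence $\Psi\le5/p+\log_2(64/c)$, and Theorem 1 gives $R(\Phi^\circ)=O(\delta)$.

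For the rule of [5], let $V_i$ be the first entry of sequence $i$, and put $k=\lfloor\delta^{-4}/64\rfloor$. Let $E$ be the event that $V_1,\dots,V_k$ are nonzero and

$$|V_1+\dots+V_j|\le\frac1{2\delta^2}\qquad\text{for all }j\le k .$$

Given $\theta$, the $V_i$ are i.i.d. with variance at most one and mean at most $p$ in absolute value. Also $kp\le1/(4\delta^2)$. A union bound and Kolmogorov's inequality give

$$\mathbb P(E^c)\le kp\delta+16\delta^4k\le\frac1{64}+\frac14<\frac12 .$$

Given $V_1,\dots,V_j$, the log-odds of $\theta=1$ equal

$$(V_1+\dots+V_j)\log\Big(1+\frac{2p(1-\delta)}{1-p}\Big).$$

The logarithm is at most $4p$. On $E$ the log-odds therefore have absolute value at most $2\delta$, and each value of $\theta$ has posterior probability at most $e^\delta/2$. The next nonzero sample then has mixture likelihood ratio at most $(1-\delta)e^\delta<1$.

By induction, on $E$ the rule has $\pi_t<p$ and moves at every $t\le k$, unless it has stopped. If it stops by time $k$, then $1-\pi_\tau\ge1/2$. Otherwise $c\tau\ge c(k+1)\ge1/64$. Its risk therefore satisfies

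$$\mathbb E[1-\pi_\tau+c\tau]\ge\frac{\mathbb P(E)}{64}\ge\frac1{128}.\qquad\blacksquare$$

## 5. CONCLUSION

We have determined the Bayes risk of quickest linear search up to universal factors, for a known Markov kernel satisfying (2) and an arbitrary prior on a common abnormal distribution. The risk separates into travel, screening, and confirmation costs, and no dynamic programming is needed to attain it within such a factor. It suffices to abandon a sequence when its posterior falls below half the stationary probability, advance by one correlation length, and stop when the posterior error is no larger than the cost already paid. The best possible constant is not determined here, and unknown kernels and searches that revisit earlier sequences are not covered.
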